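# A Square-Root Law for the Noise Tolerance of Large Mean-Field Systems with Delayed Scalar Controllers and a Generic Noise Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much multiplicative noise is tolerated by the mean-field linear quadratic (LQ) model of Qi, Liu, Zhang and Lv, in which controller $i=0,\dots,h$ uses information delayed by $i$ steps. We take scalar controllers, a positive definite state weight and nondegenerate mean-field terms. The state dimension $n$ is large, and the noise matrix contains a Gaussian perturbation whose norm may be of order $1/n$. Suppose that the drift matrix has bounded norm, a Mahler measure exponential in $n$, and no approximate eigenvalue of multiplicity proportional to $n$. We prove that, with high probability, the optimal cost is unbounded in the horizon once the noise variance exceeds $e^{-c\sqrt n}$, for every $h$ and every choice of actuators. When the mean dynamics are stabilizable, we also find the exact exponent for every $h$ in two cases: a ring with optimally placed actuators, and a plant with Gaussian drift and input matrices.

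## 1 Introduction

Multiplicative noise limits what feedback can achieve. Above a critical noise variance, the optimal LQ cost grows without bound as the horizon increases. This is the uncertainty threshold principle [1]. Riccati criteria for stabilizability are known for mean-field systems [2], for one delayed controller [3], and for two controllers with nested information [4].

The finite horizon problem with $h+1$ controllers, whose information is delayed by $0,1,\dots,h$ steps, was studied by Qi, Xie and Zhang [5]. Qi, Liu, Zhang and Lv [6] extended it to mean-field systems and left the infinite horizon for future research. In the absence of a bound on the critical variance, it is unclear over what range such an extension can hold, or how much is gained by adding controllers.

The closest quantitative results concern other mechanisms. When the noise multiplies the inputs, the threshold is governed by the Mahler measure, that is, the product of the moduli of the unstable eigenvalues [7], [8]. Without multiplicative noise, control energy, Riccati solutions and input ranges can be exponentially large when there are few inputs [9], [10], [11].

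These results do not bound the threshold of the model in [6], for two reasons. 1) There is only one scalar noise, and it may multiply the state alone. A large transient is then harmless if the noise never returns it to the directions that get amplified (see Remark 3). 2) The controllers join the response to each disturbance one after another, so the number of available inputs changes during the transient.

The contributions are as follows. They concern scalar controllers and a noise matrix with a small Gaussian perturbation, and they hold with probability tending to one as $n\to\infty$.

1. For the drift matrices described in the abstract, the critical variance is at most $\exp(-c\max\{\sqrt n,\,n/(h+1)\})$. This holds even if the actuators are designed with full knowledge of the plant (Theorem 1 and Corollary 1).
2. For a ring with gain $\rho>1$ and stabilizable mean dynamics, the best critical variance over all $h$ and all actuators is $\rho^{-(2+o(1))\sqrt{2n}}$. So the order $\sqrt n$ is optimal (Theorem 2).
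3. For Gaussian drift and input matrices and stabilizable mean dynamics, the exponent is determined for every $h$. It stops depending on $h$ beyond an explicit multiple of $\sqrt n$ (Theorem 3).

Section 2 states the problem. Section 3 gives tests for unbounded and bounded cost, and Section 4 derives the main results. Section 5 evaluates the formulas and Section 6 concludes. Theorem 3 is proved in the Appendix.

**Notations**: $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the spectral norm. The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, and $\operatorname{vol}X=\det(X^TX)^{1/2}$. The orthogonal projector onto a subspace $E$ is $P_E$, and $\log^+x=\log\max\{x,1\}$. The expectation $\mathbb E$ is over the noise only. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$ over the draw of the plant, which is then fixed and known to all controllers.

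## 2 Problem Formulation

The system of [6], with $x(\tau)\in\mathbb R^n$ and scalar inputs $v_i(\tau)$, is

$$
\begin{aligned}
x(\tau+1)&=Ax(\tau)+\bar A\,\mathbb Ex(\tau)+\sum_{i=0}^h\big[B_iv_i(\tau)+\bar B_i\mathbb Ev_i(\tau)\big]+y(\tau)\omega(\tau),\\
y(\tau)&=Cx(\tau)+\bar C\,\mathbb Ex(\tau)+\sum_{i=0}^h\big[D_iv_i(\tau)+\bar D_i\mathbb Ev_i(\tau)\big].
\end{aligned}\tag{1}
$$

The $\omega(\tau)$ are independent $\mathcal N(0,\sigma^2)$ variables, and $x(0)=\beta$ is deterministic. We call the vectors $B_i,D_i$ the *actuators*. The cost is

$$
\begin{aligned}
J_\Gamma={}&\sum_{\tau=0}^{\Gamma}\mathbb E\Big[x^TQx+(\mathbb Ex)^T\bar Q\,\mathbb Ex+\sum_{i=0}^h\big(R_iv_i^2+\bar R_i(\mathbb Ev_i)^2\big)\Big](\tau)\\
&+\mathbb E\big[x^T\Phi x+(\mathbb Ex)^T\bar\Phi\,\mathbb Ex\big](\Gamma+1).
\end{aligned}
$$

The next two assumptions are in force throughout.

**Assumption 1.** The input $v_i(\tau)$ is square integrable and measurable with respect to $\mathcal F_i(\tau)=\sigma\{\omega(0),\dots,\omega(\tau-i-1)\}$. The prescribed initial inputs $v_i(\tau)$, $\tau<i$, are zero.

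**Assumption 2.** The weights do not depend on $\Gamma$. They satisfy $Q>0$, $Q+\bar Q\ge0$, $R_i>0$, $R_i+\bar R_i>0$, $\Phi\ge0$ and $\Phi+\bar\Phi\ge0$. The matrix $C+\bar C$ is invertible.

Let $V_\Gamma=\sup_{|\beta|=1}\inf_vJ_\Gamma$. For $\gamma\ge1$, define the *critical variance*

$$
\sigma_\gamma^2=\sup\Big\{\sigma^2>0:\ \sup_\Gamma\gamma^{-\Gamma}V_\Gamma<\infty\Big\},\qquad \sup\emptyset=0 .
$$

**Problem 1.** Determine $\sigma_\gamma^2$ for large $n$, and how far it can be raised by the choice of $h$ and of the actuators.

**Remark 1.** The case $\gamma=1$ is the infinite horizon threshold. The cases $\gamma>1$ describe the growth of the finite horizon optimal cost. Invertibility of $C+\bar C$ ensures that the noise is excited. To prove that the cost is bounded, we will also need the condition

$$
\big(A+\bar A,\ [B_0+\bar B_0,\dots,B_h+\bar B_h]\big)\ \text{is stabilizable}. \tag{M}
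$$

A disturbance of age $j$ is known to $w_j=\min\{j,h\}+1$ controllers. Put

$$
r_j=\sum_{l<j}w_l,\qquad k=\min\{j:r_j\ge n\}.
$$

Thus $k=\lceil n/(h+1)+h/2\rceil$ if $h(h+1)/2<n$, and $k=\lceil(\sqrt{8n+1}-1)/2\rceil$ otherwise. We will use

$$
k\ge\max\Big\{\sqrt n,\frac n{h+1}\Big\},\qquad w_{k-1}\le\sqrt{2n}+1,\qquad r_j\le\frac{jn}{k-1}\quad(j<k). \tag{2}
$$

The second bound follows from $w_{k-1}(w_{k-1}-1)/2\le r_{k-1}<n$. The third follows from the convexity of $j\mapsto r_j$.

## 3 Existence of Decentralized Strategies with Bounded Cost

A *path* is a sequence satisfying

$$
x_{j+1}=Ax_j+\sum_{i<w_j}B_iu_{j,i},\qquad y_j=Cx_j+\sum_{i<w_j}D_iu_{j,i},\qquad j\ge0,
$$

for some real numbers $u_{j,i}$. Let $K_j=\operatorname{span}\{A^lB_i:i\le h,\ i+l<j\}$ and $P_j=P_{K_j^\perp}$. These subspaces increase from $K_0=\{0\}$, and

$$
K_{j+1}=AK_j+\operatorname{span}\{B_i:i<w_j\},\qquad \dim K_{j+1}-\dim K_j\le w_j .
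$$

Every path has $x_j\in A^jx_0+K_j$.

The following two lemmas reduce Problem 1 to estimates on paths. They apply the orthogonal decomposition used in [5], [6] to every martingale increment. The Riccati formulas of those papers are not needed.

**Lemma 1.** Let $\mathcal W$ be a nonempty family of symmetric matrices, each of which dominates an orthogonal projector of rank two. Let $\theta>0$ and $N\ge1$. Suppose that for each $W\in\mathcal W$ there is $W^+\in\mathcal W$ such that every path satisfies

$$
\sum_{j<N}y_j^TWy_j\ge\theta\,x_0^TW^+x_0 .
$$

Then $\sigma_\gamma^2\le\gamma^N/\theta$.

*Proof.* Fix an admissible control. For $t\ge1$ write $\Delta_tX=\mathbb E[X|\mathcal F_0(t)]-\mathbb E[X|\mathcal F_0(t-1)]$. Then $\Delta_tx(t)=y(t-1)\omega(t-1)$. The operator $\Delta_t$ annihilates deterministic terms, the terms $y(\tau)\omega(\tau)$ with $\tau\ge t$, and the inputs $v_i(t+j)$ with $i>j$. Hence $x_j=\Delta_tx(t+j)$, $y_j=\Delta_ty(t+j)$ is almost surely a path.

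Choose $W_0\in\mathcal W$, set $W_{p+1}=W_p^+$, and let $S_p(T)=\sum_{\tau=0}^T\mathbb E[y(\tau)^TW_py(\tau)]$. By orthogonality of the increments,

$$
S_p(T+N)\ge\sum_{t=1}^{T+1}\sum_{j<N}\mathbb E\big[\Delta_ty(t+j)^TW_p\Delta_ty(t+j)\big]\ge\theta\sigma^2S_{p+1}(T).
$$

Therefore $S_0(pN)\ge(\theta\sigma^2)^p\,y(0)^TW_py(0)$.

Here $y(0)=(C+\bar C)\beta+(D_0+\bar D_0)v_0(0)$. Take a unit vector $e$ orthogonal to $D_0+\bar D_0$ in the range of a rank two projector dominated by $W_p$. Take the unit vector $\beta$ parallel to $(C+\bar C)^Te$. Then $y(0)^TW_py(0)\ge s_n(C+\bar C)^2$ for every control.

By Assumption 2,

$$
J_\Gamma\ge s_n(Q)\sum_{\tau=1}^\Gamma\mathbb E|x(\tau)-\mathbb Ex(\tau)|^2\ge s_n(Q)\,\sigma^2\|W_0\|^{-1}S_0(\Gamma-1).
$$

So $V_{pN+1}\ge c(\theta\sigma^2)^p$, with $c>0$ independent of $p$. Thus $\gamma^{-\Gamma}V_\Gamma$ is unbounded if $\theta\sigma^2>\gamma^N$. ∎

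**Lemma 2.** Assume (M). Suppose that each $x_0\in\mathbb R^n$ starts a path which depends linearly on $x_0$, vanishes for $j\ge k$, and satisfies $\sum_{j<k}\gamma^{-j}|y_j|^2\le\Theta|x_0|^2$. Then $\gamma^{-\Gamma}V_\Gamma$ is bounded for every $\sigma^2<1/\Theta$.

*Proof.* Write $x_j=X_jx_0$, $u_j=U_jx_0$ and $y_j=Y_jx_0$, where $u_{j,i}=0$ for $i>j$. By (M), there is a deterministic input $\bar v$, zero for $\tau<h$, under which $\bar v$ and $\mathbb Ex$ decay exponentially, uniformly in $|\beta|=1$. Define recursively

$$
e(t)=y(t-1)\omega(t-1),\qquad v(\tau)=\bar v(\tau)+\sum_{t=1}^{\tau}U_{\tau-t}e(t).
$$

The component $v_i(\tau)$ involves only $t\le\tau-i$, so Assumption 1 holds. Induction in (1) gives

$$
x(\tau)-\mathbb Ex(\tau)=\sum_{t=1}^\tau X_{\tau-t}e(t),\qquad y(\tau)-\mathbb Ey(\tau)=\sum_{t=1}^\tau Y_{\tau-t}e(t).
$$

The $e(t)$ are martingale differences. Hence $S(T)=\sum_{\tau\le T}\gamma^{-\tau}\mathbb E|y(\tau)|^2$ satisfies $S(T)\le c+\sigma^2\Theta S(T)$, and so it is bounded. Only finitely many $X_j,U_j$ are nonzero. It follows that $\sum_\tau\gamma^{-\tau}\mathbb E(|x(\tau)|^2+|v(\tau)|^2)$ is bounded uniformly in $|\beta|=1$, which gives $V_\Gamma=O(\gamma^\Gamma)$. ∎

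## 4 Critical Noise Variance

Fix $\alpha\ge2$ and consider a sequence of plants indexed by $n$.

**Assumption 3.** $\|A\|\le\alpha$. For every $\lambda\in\mathbb C$, the matrix $A-\lambda I$ has at most $\nu_n$ singular values below $1/n$, where $\nu_n=o(n)$.

**Assumption 4.** $C=C_0+\epsilon_nG$. Here $C_0$ is deterministic, $\|C_0\|\le\alpha$, and $1/n\le\epsilon_n\le1$. The matrix $G$ has independent $\mathcal N(0,1/n)$ entries and is independent of $A$.

Since $\|G\|\le3$ w.h.p., we have $\|C\|\le3\alpha$ w.h.p.

### 4.1 Mixing by a Single Noise

We first show that boundedly many products $A^lCA^{l'}$ connect any two large subspaces. This is a quantitative relative of dimension expansion [12]. Because $A$ is fixed, a direct union bound over all pairs of subspaces is too expensive. Lemma 3 lets us replace each subspace by a few of its vectors.

Fix $\delta\in(0,1/4)$ and put

$$
L=\lceil16/\delta\rceil,\qquad m=\lfloor\delta n/(2L)\rfloor,\qquad d=mL,\qquad t_n=n^{-4L-10}.
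$$

**Lemma 3.** Under Assumption 3, for large $n$, every subspace $Z\subset\mathbb R^n$ with $\dim Z\ge\delta n$ contains unit vectors $z_1,\dots,z_m$ such that

$$
\operatorname{vol}\,[A^lz_i]_{i\le m,\,0\le l<L}\ \ge\ n^{-(L+1)d}. \tag{3}
$$

*Proof.* For every $\lambda$, all but $\nu_n$ singular values of $A-\lambda I$ are at least $(1+|\lambda|)/(3\alpha n)$. For $|\lambda|\le2\alpha$ this follows from Assumption 3. For $|\lambda|>2\alpha$, all of them exceed $|\lambda|/2$.

Let $\varphi(\lambda)=c\prod_p(\lambda-\lambda_p)$ be a real polynomial of degree less than $L$ whose coefficient vector has unit norm. Then $|c|\prod_p(1+|\lambda_p|)\ge1$. Multiplying the factors shows that all but $L\nu_n$ singular values of $\varphi(A)$ are at least $(3\alpha n)^{-(L-1)}\ge2n^{-L}$.

Suppose that $z_1,\dots,z_{i-1}$ have been chosen. Let $F$ be the span of their columns in (3), so $\dim F\le\delta n/2$. Imposing the further condition $\varphi(A)x\perp F$, we see that $P_{F^\perp}\varphi(A)$ is bounded below by $2n^{-L}$ on a subspace of $Z$ of dimension at least $\delta n/2-L\nu_n\ge\delta n/4$. A standard Gaussian vector $z$ in $Z$ therefore satisfies

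$$
\Pr\big(|P_{F^\perp}\varphi(A)z|<2n^{-L}\big)\le\Pr\big(\chi^2_{\lceil\delta n/4\rceil}<1\big)\le0.7^{\delta n/4}.
$$

An $n^{-L-2}$-net of the unit sphere of coefficient vectors has polynomial size. Hence some $z\in Z$ with $|z|\le n$ satisfies $|P_{F^\perp}\varphi(A)z|\ge2n^{-L}$ on the whole net. Passing to an arbitrary unit $\varphi$ loses at most $L\alpha^Ln^{-L-1}\le n^{-L}$.

Set $z_i=z/|z|$. All $L$ singular values of $P_{F^\perp}[z_i,\dots,A^{L-1}z_i]$ are at least $n^{-L-1}$. The volume in (3) is the product of the volumes of these $m$ blocks. ∎

**Lemma 4.** Under Assumptions 3 and 4, the following holds w.h.p. For all subspaces $E,Z$ of dimension at least $\delta n$, there are unit vectors $e\in E$, $z\in Z$ and exponents $0\le l,l'<L$ with $|e^TA^lCA^{l'}z|\ge t_n$.

*Proof.* Let $\mathcal T$ be the set of tuples of unit vectors $(e_1,\dots,e_m,z_1,\dots,z_m)$ for which both $X=[(A^T)^le_i]$ and $Y=[A^lz_i]$ satisfy the bound (3). Lemma 3 applies to $A$ and to $A^T$. So it suffices to show that, for every tuple in $\mathcal T$, some entry of $X^TCY$ has modulus at least $t_n$.

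For a fixed tuple, $X^TCY$ is a Gaussian vector in $\mathbb R^{d^2}$ with covariance $(\epsilon_n^2/n)\,Y^TY\otimes X^TX$. Its density is at most

$$
(\sqrt n/\epsilon_n)^{d^2}(\operatorname{vol}X\operatorname{vol}Y)^{-d}\le n^{(2L+4)d^2}.
$$

So its entries all lie in $[-2t_n,2t_n]$ with probability at most $(4t_nn^{2L+4})^{d^2}$.

Choose a net inside $\mathcal T$ that approximates all $2m$ vectors of any tuple within $t_n/(6\alpha^{2L})$. It can be taken to have at most $(18\alpha^{2L}/t_n)^{2nm}$ points. When $\|C\|\le3\alpha$, passing to the net changes each entry by at most $t_n$.

For large $n$ we have $d\ge\delta n/4$, so $d^2=mLd\ge4nm$. The failure probability is therefore at most

$$
\Pr(\|C\|>3\alpha)+\big(17\alpha^Lt_n^{1/2}n^{2L+4}\big)^{d^2}=o(1)+(17\alpha^L/n)^{d^2}\to0.\qquad∎
$$

The estimates in Lemmas 3 and 4 depend on $A$ only through $\alpha$ and $\nu_n$. They may therefore be applied conditionally on a random $A$.

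### 4.2 A Bound for All Actuators

**Theorem 1.** Let Assumptions 3 and 4 hold, and fix $\gamma\ge1$ and $\delta\in(0,1/4)$. Then w.h.p.

$$
\sigma_\gamma^2\le\frac{n^{8L+21}\,\gamma^J}{s_{\lceil4\delta n\rceil}(P_JA^J)^2},\qquad 0\le J\le k, \tag{4}
$$

simultaneously for all $h$, all actuators, and all mean-field matrices and weights satisfying Assumption 2. (A zero denominator gives no bound.)

*Proof.* Work on the event of Lemma 4. We apply Lemma 1 with $N=J+2L$ and the family

$$
W_E=\sum_{l<L}(A^l)^TP_EA^l,\qquad\dim E\ge2\delta n .
$$

Each member dominates $P_E$. Fix such an $E$, and let $w=w_N$. By (2), $w\le2\sqrt n$ for large $n$.

First we discard the directions that the inputs can influence within $L$ steps. Let $F=\operatorname{span}\{CA^lB_i,\,D_i:l<L,\ i<w\}$. Let $E_0$ consist of the vectors of $E$ orthogonal to $A^lF$ for all $l<L$. Then

$$
\dim E_0\ge2\delta n-L(L+1)w\ge\delta n,\qquad W_{E_0}\le W_E,\qquad W_{E_0}F=0 .
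$$

Put $\Omega=\sum_{l<L}(CA^l)^TW_{E_0}CA^l$, and let $Z$ be spanned by its eigenvectors with eigenvalues below $t_n^2$. If $\dim Z\ge\delta n$, Lemma 4 applied to $E_0$ and $Z$ would give a unit $z\in Z$ with $z^T\Omega z\ge t_n^2$. Hence $\dim Z<\delta n$. Also $x^T\Omega x\ge t_n^2\operatorname{dist}(x,Z)^2$ for all $x$.

Let $\Pi$ be the projector onto $(Z+K_{J+L})^\perp$. Consider any path and any $J\le j<J+L$. We have $y_{j+l}-CA^lx_j\in F$ for $l<L$, and $x_j-A^jx_0\in K_{J+L}$. Therefore

$$
\sum_{p<N}y_p^TW_Ey_p\ \ge\ \sum_{l<L}y_{j+l}^TW_{E_0}y_{j+l}\ =\ x_j^T\Omega x_j\ \ge\ t_n^2|\Pi A^jx_0|^2. \tag{5}
$$

The rank of $P_J-\Pi$ is at most $\delta n+Lw$. So for large $n$,

$$
s_{\lceil2\delta n\rceil}(\Pi A^J)\ge s:=s_{\lceil4\delta n\rceil}(P_JA^J).
$$

Let $E^+$ be spanned by the leading $\lceil2\delta n\rceil$ right singular vectors of $\Pi A^J$. Then $|\Pi A^{J+l}x_0|\ge s|P_{E^+}A^lx_0|$. Averaging (5) over the $L$ values of $j$ gives

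$$
\sum_{p<N}y_p^TW_Ey_p\ge\frac{t_n^2s^2}{L}\,x_0^TW_{E^+}x_0 .
$$

Lemma 1 now yields (4) as soon as $n\ge L\gamma^{2L}$. ∎

**Corollary 1.** Let Assumptions 3 and 4 hold. Suppose that the eigenvalues of $A$ satisfy $\sum_p\log^+|\lambda_p|\ge\mu n$ for a fixed $\mu>0$. Then w.h.p., for all $h$ and all actuators,

$$
\sigma_1^2\le\exp\Big(-\frac{\mu^2k}{7\log\alpha}\Big)\le\exp\Big(-\frac{\mu^2\sqrt n}{7\log\alpha}\Big).
$$

*Proof.* Note that $\mu\le\log\alpha$. Take $\delta=\mu/(20\log\alpha)$, $J=\lfloor4\delta(k-1)\rfloor$ and $b=\lceil4\delta n\rceil+r_J$. By (2), $b\le10\delta n$ for large $n$. Weyl's majorant inequality gives

$$
J\mu n\le\sum_p\log^+s_p(A^J)\le bJ\log\alpha+n\log^+s_b(A^J).
$$

Hence $s_b(A^J)\ge e^{\mu J/2}$. Since $\dim K_J\le r_J$, we have $s_{\lceil4\delta n\rceil}(P_JA^J)\ge s_b(A^J)$. Thus (4) gives $\sigma_1^2\le n^{8L+21}e^{-\mu J}$. This is at most $e^{-3\delta\mu k}$ for large $n$, because $k\ge\sqrt n$. ∎

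### 4.3 Exact Exponents

Fix $\rho>1$ and $1\le\gamma<\rho^2$, and put $a=\rho^2/\gamma$. We enlarge $\alpha$ if necessary so that $\alpha\ge3\rho$.

**Theorem 2.** Let $A$ be $\rho$ times the cyclic shift of the coordinates of $\mathbb R^n$, and let Assumption 4 hold. For each $\varepsilon>0$, the following hold w.h.p. for all $h$.

1. Every choice of actuators has $\sigma_\gamma^2\le a^{-(1-\varepsilon)k}$.
2. There are coordinate vectors $B_i$, with $D_i=0$, such that $\sigma_\gamma^2\ge a^{-(1+\varepsilon)k}$ whenever (M) holds.

*Proof.* The matrix $A$ is normal, and its eigenvalues are at least $4/n$ apart. So Assumption 3 holds with $\nu_n=1$. For small $\delta$, take $J=\lfloor(1-5\delta)(k-1)\rfloor$. By (2), $P_J$ has rank at least $5\delta n$, and all nonzero singular values of $P_JA^J$ equal $\rho^J$. Then (4) reads $\sigma_\gamma^2\le n^{8L+21}a^{-J}$, which proves part 1.

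For part 2, index the coordinates modulo $n$. Since $\sum_{i\le\min\{h,k-1\}}(k-i)=r_k\ge n$, there are positions $p_i$ such that the arcs $\{p_i-j-1:i\le j<k\}$ cover all coordinates. Let $B_i$ be the $p_i$-th coordinate vector. Any remaining controllers are unused.

Assign each coordinate $b$ to one pair $(i,j)$ with $b=p_i-j-1$ and $i\le j<k$. Set $u_{j,i}=-\rho^{j+1}(x_0)_b$, and set all other inputs to zero. This cancels the $b$-th component of $x_0$ when it reaches position $p_i$. Hence $|x_j|\le\rho^j|x_0|$ and $x_k=0$. Lemma 2 applies with $\Theta=9\alpha^2ka^k$. ∎

**Theorem 3.** Let $h=h(n)$ be arbitrary. Let the entries of $A,B_0,\dots,B_h$ be independent $\mathcal N(0,\rho^2/n)$ variables, and let Assumption 4 hold. Define

$$
\Lambda=\sum_{j<k}\log^+\Big(a\Big(1-\frac{r_j}{n}\Big)\Big).
$$

For each $\varepsilon>0$, w.h.p.

$$
e^{-(1+\varepsilon)\Lambda}\le\sigma_\gamma^2\le e^{-(1-\varepsilon)\Lambda}
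$$

for all $D_i$ with $|D_i|\le n$, and all mean-field matrices and weights satisfying Assumption 2 and (M). With $s_*=\sqrt{1-1/a}$,

$$
\Lambda\sim
\begin{cases}
\dfrac{n}{h+1}\Big(\log a-1+\dfrac1a\Big), & h=o(\sqrt n),\\[2mm]
2\sqrt{2n}\,(\operatorname{artanh}s_*-s_*), & h\ge s_*\sqrt{2n}.
\end{cases}\tag{6}
$$

*Proof.* See the Appendix. ∎

**Remark 2.** By the circular law, $\rho\sqrt{1-r/n}$ approximates the modulus of the $r$-th largest eigenvalue of $A$. For $\gamma=1$ and $h=0$, the quantity $e^{\Lambda/2}$ is therefore the Mahler measure of $A$, to leading exponential order. For large $h$, the product runs only over the eigenvalues whose ranks are the triangular numbers $r_j=j(j+1)/2$.

**Remark 3.** Assumption 4 cannot be dropped. Take the ring without mean-field terms, with $C=I$, $D_0=0$ and $B_0$ a coordinate vector. Controller $0$ can make the drift a nilpotent matrix $A_0$. The second moments then evolve by $A_0\otimes A_0+\sigma^2I$, so $\sigma_1^2\ge1$. By Theorem 2, a random perturbation of $C$ of norm at most $3/n$ lowers the threshold to $\rho^{-2(1-\varepsilon)k}$ or less, and no redesign of the actuators restores it.

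## 5 Numerical Example

The numbers below evaluate the formulas above. They are not simulations, and the theorems are asymptotic in $n$.

For the ring, the exponent in Theorem 2 is $k$. With $n=5050$, it compares as follows with the number of steps that the same controllers would need to cancel a disturbance without delays.

| Controllers, $h+1$ | 1 | 10 | 50 | 100 | 1000 |
|---|---|---|---|---|---|
| With delays, $k$ | 5050 | 510 | 126 | 100 | 100 |
| Without delays, $\lceil n/(h+1)\rceil$ | 5050 | 505 | 101 | 51 | 6 |

For the Gaussian plant with $\rho^2=2$ and $\gamma=1$, formula (6) gives $\Lambda\approx0.193\,n/(h+1)$ when $h=o(\sqrt n)$. It gives $\Lambda\approx0.493\sqrt n$ for all $h\ge\sqrt n$.

## 6 Conclusion

Consider the model of [6] with scalar controllers and a generic noise matrix. For the drift matrices of Corollary 1, the infinite horizon cost can be finite for all initial states only if the noise variance is exponentially small in $\sqrt n$. Neither more delayed controllers nor better actuators remove this limit. The exponent has been found exactly for the ring and for Gaussian plants. The exact exponent for a Gaussian drift with optimized actuators, and an explicit matrix $C$ satisfying Lemma 4, are not obtained here.

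## Appendix: Proof of Theorem 3

Put $\kappa=n^{1/4}$, $\eta=n^{-1/10}$, and $g_j=\rho\sqrt{1-r_j/n}$ for $j<k$. Then $\Lambda=\sum_{j<k}\log^+(g_j^2/\gamma)$.

By (2), the terms with $j\le(1-a^{-1/2})(k-1)$ are at least $\frac12\log a$. So $\Lambda\ge ck$ for some $c=c(a)>0$. Factors $e^{o(k)}$ are therefore negligible. These include $e^\kappa$ and all fixed powers of $n$.

**Step 1: A triangular model.** We adapt the reduction of Gaussian matrices in [13] to the order in which the controllers become available.

For $r_j<p\le r_{j+1}$, put $\pi(p)=p+w_j$. The map $\pi$ is increasing and sends $(r_j,r_{j+1}]$ into $(r_{j+1},r_{j+2}]$. The positive integers outside its range are exactly $r_{i+1}$, $0\le i\le h$. Let $n'=\pi(n)\le n+2\sqrt n$.

Define $f_1,\dots,f_{n'}$ in increasing order of the index by

$$
f_{r_{i+1}}=B_i\quad(i\le h),\qquad f_{\pi(p)}=Aq_p ,
$$

where $q_1,\dots,q_n$ is the Gram–Schmidt orthonormalization of $f_1,\dots,f_n$. This is well defined because $p<\pi(p)$.

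Each $f_b$ is either a new vector $B_i$, or the image under $A$ of a known unit vector orthogonal to all those on which $A$ has already been evaluated. By rotation invariance, the $f_b$ are independent $\mathcal N(0,\rho^2I/n)$ vectors. Hence the $n\times n'$ matrix $H=(q_p^Tf_b)$ is upper triangular with independent entries. The entries above the diagonal are $\mathcal N(0,\rho^2/n)$, and $H_{bb}$ has the law of $\rho\chi_{n-b+1}/\sqrt n$. By induction, $K_j=\operatorname{span}\{q_p:p\le\min\{r_j,n\}\}$.

From now on we use the basis $(q_p)$. Then $Az=H\iota z$, where $\iota$ moves coordinate $p$ to position $\pi(p)$. On $\mathbb R^n$ and $\mathbb R^{n'}$ define $\|z\|_*^2=\sum_pe^{2\kappa p/n}z_p^2$. For $z\in\mathbb R^n$,

$$
|z|\le\|z\|_*\le e^\kappa|z|,\qquad\|z\|_*\le\|\iota z\|_*\le e^{2\kappa/\sqrt n}\|z\|_* .
$$

This weight makes the off-diagonal part of $H$ small. It is suggested by the quasinilpotence of triangular Gaussian limits [14].

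Let $H^{\rm u}$ be the strictly upper triangular part of $H$, and let $H_r$ be the leading $r\times r$ block of $H$. W.h.p.,

$$
\max_{b\le n}\big|H_{bb}-\rho\sqrt{1-b/n}\big|\le n^{-1/3},\qquad\|H^{\rm u}\|_*\le n^{-1/9},\qquad\|H_n^{-1}\|\le n^2. \tag{7}
$$

The first bound is Gaussian concentration for $\chi$ variables.

For the second we use [15, Section 4.3]. If an $n\times n'$ matrix has independent centered Gaussian entries, and the variances in each row and each column sum to at most $v$, then its norm exceeds $u$ with probability at most $(n+n')e^{-u^2/(2v)}$. After weighting, the variances of $H^{\rm u}$ are $(\rho^2/n)e^{-2\kappa(b-p)/n}$ for $b>p$. So we may take $v=\rho^2/(2\kappa)$.

For the third we use [16]. An $n\times n$ matrix with independent Gaussian entries of variance $\varsigma^2$ has inverse of norm at least $u$ with probability at most $2.35\sqrt n/(u\varsigma)$. We apply this to $[f_1,\dots,f_n]$.

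**Step 2: Assumption 3 holds w.h.p.** We have $\|A\|\le3\rho\le\alpha$ w.h.p. For this step only, apply Step 1 with $h=0$, so that $\pi(p)=p+1$. Deleting the first row and last column of $A-\lambda I$ leaves a triangular matrix with determinant $\prod_{b=2}^nH_{bb}$, whatever $\lambda$ is.

By (7), $H_{bb}\ge\frac12\sqrt{1-b/n}$ for $b\le n-\sqrt n$, and $H_{bb}\ge n^{-2}$ for all $b$. Since $n!/n^n\ge e^{-n}$, the determinant is at least $e^{-2n}$ for large $n$.

For $|\lambda|\le2\alpha$, all singular values of the submatrix are at most $3\alpha$. If $\nu$ of them are below $1/n$, then $n^{-\nu}(3\alpha)^n\ge e^{-2n}$, so $\nu=O(n/\log n)$. By interlacing, $A-\lambda I$ has at most $\nu+1$ singular values below $1/n$. For $|\lambda|>2\alpha$ it has none.

**Step 3: One-step estimates.** On the event (7), for large $n$ and $j<k$, the following hold.

(a) If $z$ is supported in $(r_j,n]$, then $\|Az\|_*\le(g_j+\eta)\|z\|_*$.

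(b) If $j+\ell+1<k$ and $z$ is supported in $(r_j,r_{j+\ell}]$, then $P_{j+1}Az$ is supported in $(r_{j+1},r_{j+\ell+1}]$ and $\|P_{j+1}Az\|_*\ge(g_{j+\ell+1}-\eta)\|z\|_*$.

(c) Every $z\in K_{j+1}$ can be written as $z=Az'+\sum_{i<w_j}B_iu_i$, where $z'\in K_j$ and $u$ are linear in $z$ and $\max\{\|z'\|_*,|u|\}\le\mu_j\|z\|_*$. Here $\mu_j=1/(g_j-\eta)$ if $g_j\ge\sqrt\eta$, and $\mu_j=n^2$ otherwise.

For (a), the diagonal entries of $H$ on the support of $\iota z$ are at most $g_j+n^{-1/3}$. The rest of $H$ has weighted norm at most $n^{-1/9}$.

For (b), $\iota z$ is supported in $(r_{j+1},r_{j+\ell+1}]$, and the support claim follows from triangularity. The projector $P_{j+1}$ leaves the diagonal contribution unchanged. The diagonal entries involved are at least $g_{j+\ell+1}-n^{-1/3}$, and we subtract the bound for $H^{\rm u}$.

For (c), put $r=\min\{r_{j+1},n\}$. The coefficients of $z$ in the basis $f_1,\dots,f_r$ are $H_r^{-1}z$. Each of these $f_b$ is either $Aq_p$ with $p\le r_j$ and $p<b$, or $B_i$ with $i<w_j$. So it suffices to show $\|H_r^{-1}\|_*\le\mu_j$.

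Since $r-r_j\le2\sqrt n$, the diagonal of $H_r$ is at least $g_j-O(n^{-1/4})$. This gives the first case. For the second, $\|H_r^{-1}\|_*$ is the spectral norm of the entrywise product of the triangular matrix $H_r^{-1}$ with $(e^{-\kappa|p-b|/n})_{p,b}$. The latter is positive semidefinite with unit diagonal. Schur's multiplier inequality then gives $\|H_r^{-1}\|_*\le\|H_r^{-1}\|\le\|H_n^{-1}\|\le n^2$.

**Step 4: The upper bound on $\sigma_\gamma^2$.** Let $j_*$ be the largest $j<k$ with $g_j^2\ge\gamma$. By (2), $j_*\ge\lfloor(1-1/a)(k-1)\rfloor$. Fix a small $\delta$, so that $\ell=\lceil2\sqrt\delta\,k\rceil<j_*$, and put $J=j_*-\ell$.

The ratio $w_j/(j+1)$ is nonincreasing, and hence so is $r_j/(j(j+1))$. Therefore $\dim K_\ell=r_\ell\ge(\ell/k)^2r_k\ge4\delta n$.

Since $P_{j+1}AP_j=P_{j+1}A$, we may apply (b) for $j=0,\dots,J-1$. For every $z\in K_\ell$ this gives

$$
|P_JA^Jz|\ge e^{-\kappa}\prod_{j=\ell+1}^{j_*}(g_j-\eta)\,|z| .
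$$

All these $g_j$ are at least $1$. Consequently

$$
\gamma^{-J}s_{\lceil4\delta n\rceil}(P_JA^J)^2\ge e^{-2\kappa}(1-\eta)^{2k}a^{-\ell-1}e^{\Lambda}.
$$

Theorem 1 applies by Step 2, and yields $\log\sigma_\gamma^2\le-\Lambda+2\sqrt\delta\,k\log a+o(k)$. Taking $\delta$ small proves the upper bound.

**Step 5: The lower bound on $\sigma_\gamma^2$.** Given $x_0$, put

$$
\xi_j=P_jA^jx_0,\qquad M_j=e^\kappa|x_0|\prod_{l<j}(g_l+\eta).
$$

Then $\xi_{j+1}=P_{j+1}A\xi_j$ and $\xi_k=0$. By (a), $\|\xi_j\|_*\le M_j$ and $\|A\xi_j\|_*\le M_{j+1}$.

Start from $\zeta_k=0$ and use (c) backward in $j$ to choose $\zeta_j\in K_j$ and $u_j$ with

$$
A\zeta_j+\sum_{i<w_j}B_iu_{j,i}=\zeta_{j+1}-(I-P_{j+1})A\xi_j .
$$

Then $x_j=\xi_j+\zeta_j$ is a path that starts at $x_0$, is linear in $x_0$, and has $x_k=0$. We continue it by zero.

Let $\psi_j=\mu_j(g_j+\eta)\ge1$. By (c),

$$
\frac{\max\{\|\zeta_j\|_*,|u_j|\}}{M_j}\le\psi_j\Big(\frac{\|\zeta_{j+1}\|_*}{M_{j+1}}+1\Big).
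$$

By backward induction, the left side is at most $k\prod_{l<k}\psi_l$.

If $g_j\ge\sqrt\eta$, then $\log\psi_j=O(\sqrt\eta)$. Otherwise $\log\psi_j=O(\log n)$ and $r_j>(1-\eta)n$. By (2), the second case occurs for at most $\eta k+1$ indices. Hence $\prod_{l<k}\psi_l=e^{o(k)}$.

Finally, $\gamma^{-j/2}M_j\le e^\kappa(1+\eta)^ke^{\Lambda/2}|x_0|$. Since $\|C\|\le3\alpha$ and $|D_i|\le n$, we obtain

$$
\sum_{j<k}\gamma^{-j}|y_j|^2\le e^{\Lambda+o(k)}|x_0|^2 .
$$

Lemma 2 proves the lower bound.

**Step 6: Formula (6).** If $h=o(\sqrt n)$, then $k\sim n/(h+1)$ and $r_j/n=j/k+o(1)$ uniformly in $j<k$. Thus

$$
\frac\Lambda k\to\int_0^1\log^+(a(1-t))\,dt=\log a-1+\frac1a .
$$

If $h\ge s_*\sqrt{2n}$, the terms with $j\ge h$ vanish, and the others have $r_j=j(j+1)/2$. Thus

$$
\frac{\Lambda}{\sqrt{2n}}\to\int_0^{s_*}\log\big(a(1-t^2)\big)\,dt=2(\operatorname{artanh}s_*-s_*).\qquad∎
$$
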